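\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[many]{tcolorbox}
\definecolor{BlueGreen}{HTML}{009F6B}
\usepackage[colorlinks=true,linkcolor=BlueGreen,citecolor=BlueGreen,urlcolor=BlueGreen]{hyperref}
\allowdisplaybreaks

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the geodesic ball bound in the inexact calculus of variations on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Gracyk's bound on the radius of a geodesic ball over which the average excess action of an additively separable Lagrangian is at most $\epsilon$. The paths compared in that theorem depend linearly on their initial points, because parallel transport on the sphere is a rotation of the ambient space. The bound then follows by averaging one Taylor inequality. The argument needs neither the Euler--Lagrange equation nor boundary conditions. It makes the constant explicit, corrects two normalizations in the original proof, and shows that a factor exponential in the dimension can be removed.
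\end{abstract}

\textbf{AMS MSC Classifications (2020):} 49K15, 49Q99, 26B25, 68T07

\tableofcontents

\section{Preliminaries}

We study how far the initial point of an optimal path on the unit sphere can be moved before the action rises, on average, by a tolerance $\epsilon$. The question was raised by \citet{gracyk}, motivated by the model of \citet{glpr} in which the tokens of a Transformer travel on $\Sph$. Our subject is Theorem 4 of \citet{gracyk}, the primary result of that paper on inexact optimization. We call it the original theorem, and we know of no proof of it besides the one given there.

That proof integrates the first variation along a homotopy of chords, which produces a triple integral over time, the homotopy and the ball. It integrates by parts twice, expands the momentum under a time derivative, and invokes the projected Euler--Lagrange equation. Two sign assumptions dispose of the resulting boundary terms. A separate variational argument addresses positivity of the measure.

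We observe instead that the perturbed paths are $x_p(t)=U(t)p$ for a single orthogonal matrix function $U$. The first variation is therefore a linear function of $p-p^*$, and its average over a ball can be read off from the barycenter of the ball. No boundary terms arise. Positivity of the measure follows from continuity.

The tools are classical. The matrix $U$ is the rotation of a rolling sphere; see \citet{huper}, and \citet{pinteaux} for the history of rolling as a description of parallel transport. Integrating a tangent plane inequality is the standard method of convex sufficiency theorems \citep{mangasarian}. Averaging such an inequality is the usual proof of Jensen's inequality, whose strongly convex form is in \citet{merentes}. The use of polar coordinates and the chord identity $\langle p-p^*,p^*\rangle=-\frac12\|p-p^*\|^2$ both appear in \citet{gracyk}. Our contribution is to combine these tools so that the variational calculation is no longer needed.

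The original theorem leaves its constant $M$ and some of its hypotheses unspecified. We prove its conclusion in Section \ref{sec:main} with an explicit $M$ and none of the auxiliary hypotheses. In Section \ref{sec:el} we check that, under the hypotheses used in the original proof, our constant has the form obtained there. The only additions are two correction terms, which vanish when $T\geq1$ and $d\geq3$. Section \ref{sec:examples} shows that the statement is false if either is deleted.

\section{Geometry background}

Throughout, $d\geq2$, $T>0$ and $R\in(0,\pi]$ are fixed, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Let $x^*:[0,T]\to\Sph$ be a smooth path, and put $p^*=x^*(0)$ and $V=\max_t\|\dot x^*(t)\|$.

\subsection{Parallel perturbations}

The original theorem compares $x^*$ with its parallel perturbations. Given $p=\exp_{p^*}(h_0)$, let $h(t)$ be the parallel transport of $h_0$ along $x^*$, and set
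\begin{align}
x_p(t)=\exp_{x^*(t)}h(t),\qquad \eta=x_p-x^*,\qquad q=p-p^*.
\end{align}
Let $U$ solve the linear equation
\begin{align}
\dot U=\Omega U,\qquad U(0)=I,\qquad \Omega z=\langle x^*,z\rangle\dot x^*-\langle\dot x^*,z\rangle x^*.
\end{align}
Since $\Omega$ is skew-symmetric, $U$ is orthogonal. Since $\Omega x^*=\dot x^*$, uniqueness gives $Up^*=x^*$. Hence $Uh_0$ is tangent at $x^*$, and its derivative $-\langle\dot x^*,Uh_0\rangle x^*$ is normal. This says that $h=Uh_0$. Orthogonal maps commute with the exponential map, and $\|\Omega\|=\|\dot x^*\|$ because $x^*\perp\dot x^*$. Therefore
\begin{align}
\label{eq:linear}
x_p=Up,\qquad \eta=Uq,\qquad \|\eta\|=\|q\|,\qquad \|\dot\eta\|\leq V\|q\|,\qquad \|\dot x_p\|\leq V.
\end{align}

\subsection{Averages over geodesic balls}

For $0<r\leq R$, let $\Sigma_r$ be the closed geodesic ball of radius $r$ about $p^*$. Write $\E_r$ for the average over $p\in\Sigma_r$ with respect to $\mathcal H^{d-1}$, and let $m(r)=\E_r\|q\|^2$. Chords are shorter than arcs, so $0<m(r)\leq r^2$.

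By symmetry, $\E_r q$ is a multiple of $p^*$. Since $\langle q,p^*\rangle=-\frac12\|q\|^2$, we get
\begin{align}
\label{eq:bary}
\E_r q=-\tfrac12m(r)\,p^*.
\end{align}

We also need a lower bound on $m$. Put $D(s)=\int_0^s\sin^{d-2}u\,du$. The cosine decreases on $[0,\pi]$, so $D(s)\cos s\leq\int_0^s\cos u\,\sin^{d-2}u\,du=\frac{1}{d-1}\sin^{d-1}s$. It follows that $(D(s)\sin^2s)'\leq\frac{d+1}{d-1}\sin^ds$. In polar coordinates, using $2-2\cos s\geq\sin^2s$,
\begin{align}
\label{eq:sine}
m(r)=\frac{\int_0^r(2-2\cos s)\sin^{d-2}s\,ds}{D(r)}\geq\frac{\int_0^r\sin^ds\,ds}{D(r)}\geq\frac{d-1}{d+1}\sin^2r.
\end{align}
For $d=3$ the first quotient equals $1-\cos r\geq\frac12r\sin r$. For $d=2$ it equals $2-2\frac{\sin r}{r}\geq\frac{r^2}{3}-\frac{r^4}{60}$. We use these two values, \eqref{eq:sine} for $d\geq4$, and $0\leq\frac{\sin R}{R}\leq\frac{\sin r}{r}\leq1$ to conclude
\begin{align}
\label{eq:moment}
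m(r)\geq\Big(c-\frac{R^2}{60}\mathbf 1_{d=2}\Big)r^2,\qquad c=\Big(\frac{\sin R}{R}\Big)^{d-2}\,\frac{d-1}{d+1}.
\end{align}

\section{Lagrangian background}
\label{sec:lagrangian}

Consider a smooth, additively separable Lagrangian on $[0,T]\times\mathbb R^d\times\mathbb R^d$ and its action,
\begin{align}
L(t,x,v)=F(t,x)+G(t,v),\qquad \A[x]=\int_0^TL(t,x,\dot x)\,dt.
\end{align}
Derivatives written without arguments are evaluated along $(t,x^*(t),\dot x^*(t))$. Define a linear form and a quadratic form on $\mathbb R^d$ by
\begin{align}
\ell(z)=\frac1T\int_0^T\big(\langle F_x,Uz\rangle+\langle G_v,\dot Uz\rangle\big)\,dt,\qquad
Q(z)=\frac1T\int_0^T\langle G_{vv}\dot Uz,\dot Uz\rangle\,dt.
\end{align}
Let $b$ be the least nonnegative number such that
\begin{align}
\label{eq:b}
\ell(p^*)\|q\|^2-Q(q)\leq b\|q\|^2\qquad\text{for all }p\in\Sigma_R.
\end{align}
This is a definition and places no restriction on $L$, since $\max_t(\|F_x\|+V\|G_v\|+V^2\|G_{vv}\|)$ is always such a number. Finally, set
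\begin{align}
K=\max_{t\in[0,T],\ \|v\|\leq V}\|G_{vvv}(t,v)\|,\qquad M_0=\frac b2+\frac{KV^3R}{6}.
\end{align}
These constants do not depend on $r$ or $\epsilon$.

\section{The $\epsilon$-error bound on geodesic balls}
\label{sec:main}

\begin{tcolorbox}[colback=white,colframe=BlueGreen,title=\textbf{Theorem (geodesic ball bound)}]
\textbf{Theorem 1 (Theorem 4 of \citet{gracyk}, with explicit constants).} \textit{Let $L=F+G$ be smooth, with $F$ $\mu$-strongly convex in $x$, and let $\epsilon>0$. Call a radius $r\in(0,R]$ admissible if
\begin{align}
\frac{1}{\mathrm{Area}(\Sigma_r)}\int_{\Sigma_r}\big(\A[x_p]-\A[x^*]\big)\,d\mathcal H^{d-1}(p)\leq\epsilon.
\end{align}
Then admissible radii exist, and their balls have positive area. If $p^*$ minimizes $p\mapsto\A[x_p]$, the set $P=\{p\in\Sph:\A[x_p]\leq\inf_{p'}\A[x_{p'}]+\epsilon\}$ contains such a ball. Moreover, every admissible radius satisfies
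\begin{align}
\label{eq:main}
r\leq\min\Bigg\{R,\ \sqrt{\frac{2\epsilon}{\mu(\sin R/R)^{d-2}\,\frac{d-1}{d+1}-2M}}\Bigg\}
\end{align}
whenever the denominator is positive, where $M$ is any number with
\begin{align}
\label{eq:M}
M\geq M_0+\frac{\mu R^2}{120}\mathbf 1_{d=2}+\frac\mu2\max\{1-T,0\}.
\end{align}}
\end{tcolorbox}

\textit{Remark.} As in the original theorem, $R$ is a ceiling on the radius chosen in advance. The path $x^*$ need not be critical, and $G$ need not be convex.

\textit{Proof.} By \eqref{eq:linear}, $\A[x_p]$ is continuous in $p$. Hence $\A[x_p]\leq\A[x^*]+\epsilon$ on some $\Sigma_r$ with $r>0$. This radius is admissible, and $\Sigma_r\subseteq P$ if $p^*$ is a minimizer. Every ball of positive radius has positive area.

For the bound, we estimate the action of each path and then average. Strong convexity of $F$ and Taylor's theorem for $G$ on the convex set $\{\|v\|\leq V\}$ give
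\begin{align}
F(t,x_p)-F(t,x^*)&\geq\langle F_x,\eta\rangle+\tfrac\mu2\|\eta\|^2,\\
G(t,\dot x_p)-G(t,\dot x^*)&\geq\langle G_v,\dot\eta\rangle+\tfrac12\langle G_{vv}\dot\eta,\dot\eta\rangle-\tfrac K6\|\dot\eta\|^3.
\end{align}
Add these and integrate in time. By \eqref{eq:linear} and $\|q\|\leq R$, every $p\in\Sigma_r$ satisfies
\begin{align}
\frac{\A[x_p]-\A[x^*]}{T}\geq\ell(q)+\frac12Q(q)+\Big(\frac\mu2-\frac{KV^3R}{6}\Big)\|q\|^2.
\end{align}
Since $\ell$ is linear, \eqref{eq:bary} gives $\E_r\ell(q)=-\frac12\ell(p^*)m(r)$. By \eqref{eq:b}, the first two terms on the right therefore have total average at least $-\frac b2m(r)$. Thus
\begin{align}
\label{eq:key}
\E_r\big(\A[x_p]-\A[x^*]\big)\geq T\Big(\frac\mu2-M_0\Big)m(r).
\end{align}

It remains to solve for $r$. Put $M_1=M_0+\frac{\mu R^2}{120}\mathbf 1_{d=2}$. For admissible $r$, we combine \eqref{eq:key} with \eqref{eq:moment} and $m(r)\leq r^2$ to obtain
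\begin{align}
2\epsilon\geq T(\mu c-2M_1)r^2\geq(\mu c-2M)r^2.
\end{align}
The second inequality is immediate for $T\geq1$, because $\mu c-2M_1\geq\mu c-2M>0$. For $T<1$ it follows from \eqref{eq:M} and $(1-T)(\mu c-2M_1)\leq(1-T)\mu$. This proves \eqref{eq:main}.

$\square$

\textit{Remark.} The power $d-2$ is kept only to match the original statement. If $R<\pi$ and $\mu>2M_0$, then \eqref{eq:key} and \eqref{eq:sine} give, in every dimension,
\begin{align}
r\leq\frac{R}{\sin R}\sqrt{\frac{d+1}{d-1}\cdot\frac{2\epsilon}{T(\mu-2M_0)}}.
\end{align}

\textit{Remark.} The introduction of \citet{gracyk} describes the result as a lower bound on the measure of $P$, although \eqref{eq:main} bounds $r$ from above. An explicit lower bound also follows from \eqref{eq:linear}. If $p^*$ is a minimizer, then $\ell$ vanishes on $T_{p^*}\Sph$, so $\ell(q)=-\frac12\ell(p^*)\|q\|^2$. Let $H$ bound $\|F_{xx}(t,x)\|+V^2\|G_{vv}(t,v)\|$ for $t\in[0,T]$, $\|x\|\leq1$ and $\|v\|\leq V$. Taylor's theorem gives
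\begin{align}
0\leq\A[x_p]-\A[x^*]\leq\tfrac T2\big(H-\ell(p^*)\big)\|q\|^2.
\end{align}
Hence $P\supseteq\Sigma_\rho$ whenever $T(H-\ell(p^*))\rho^2\leq2\epsilon$.

\section{The projected Euler--Lagrange equation and the constant $M$}
\label{sec:el}

We now compare constants. The original proof uses the following conditions, for a scalar multiplier $\lambda(t)$, all $p\in\Sigma_R$ and all $\gamma\in[0,1]$:
\begin{gather}
F_x-\frac{d}{dt}G_v=\lambda x^*,\tag{S1}\\
\big[\langle G_v(t,\dot x^*+\gamma\dot\eta),\eta\rangle\big]_0^T\geq0,\tag{S2}\\
\langle G_{vv}\dot\eta,\dot\eta\rangle\geq\mu\|\dot\eta\|^2\geq\frac1T\big[\langle G_{vv}\dot\eta,\eta\rangle\big]_0^T.\tag{S3}
\end{gather}
Condition (S1) is the projected Euler--Lagrange equation. Condition (S2) and the right half of (S3) are listed in a remark after the original theorem. The left half of (S3) is used implicitly when the kinetic term is discarded. The constant $M$ in that proof is a bound for $\frac12\|\lambda\|_\infty+Cr$, where $C$ is an unspecified Taylor remainder constant.

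\textbf{Proposition 1.} \textit{Under (S1)--(S3), we have $M_0\leq\frac12\|\lambda\|_\infty+\frac16KV^3R$.}

\textit{Proof.} Define the linear form $B(z)=[\langle G_v,Uz\rangle]_0^T$. Integration by parts and (S1) give
\begin{align}
\label{eq:parts}
T\ell(p^*)=\int_0^T\lambda\,dt+B(p^*).
\end{align}
By (S2) with $\gamma=0$, we have $B(q)\geq0$ on $\Sigma_R$. Averaging and using \eqref{eq:bary} gives $B(p^*)\leq0$, so $\ell(p^*)\leq\|\lambda\|_\infty$. Since $Q(q)\geq0$ by (S3), it follows that $b\leq\|\lambda\|_\infty$.

$\square$

\textit{Remark.} One could weaken (S3) and assume only that the integral discarded in the original proof is nonnegative. Appendix \ref{sec:appendix} shows that this changes only the coefficient of $K$.

\section{Sharpness under closed form Lagrangians}
\label{sec:examples}

Two examples explain the form of \eqref{eq:M}. Neither is used in the proof.

For the first, let $0\leq a\leq1$, $x^*\equiv p^*$ and $L=\frac\mu2\|x-ap^*\|^2+\frac\mu2\|v\|^2$. Then $x^*$ is a minimizer, $K=V=0$, and (S1)--(S3) hold with $\lambda=b=\mu(1-a)$. Since $x_p\equiv p$,
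\begin{align}
\A[x_p]-\A[x^*]=\tfrac12T\mu a\|q\|^2,
\end{align}
so \eqref{eq:key} is an equality.

When $a=0$, every radius is admissible for every $\epsilon$. Thus $M$ must account for the multiplier, as it does in the original proof, although the original statement mentions only third derivatives and the velocity.

When $a=1$, we have $M_0=0$. Take $r=R$ and $\epsilon=\frac12T\mu m(R)$. Then \eqref{eq:main} with $M=0$ would say that $cR^2\leq Tm(R)$. This fails for $T<1$ and small $R$, because $m(R)/(cR^2)\to1$. It also fails for $T=1$ and $d=2$, because $m(R)<R^2/3$. So neither correction term in \eqref{eq:M} can be deleted. They are absent from the original proof because it divides the action by $T$ without dividing $\epsilon$, and replaces chords by arcs.

The second example shows that an $M$ of the form $\frac12\|\lambda\|_\infty+CR$ requires some assumption like the implicit half of (S3). Let $T=1$, $d\geq3$, $x^*(t)=(\cos t,\sin t,0,\dots,0)$ and
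\begin{align}
L=\tfrac\mu2\|x-x^*(t)\|^2+2\mu\sin^2(\pi t)\,e^{-\|v-\dot x^*(t)\|^2/2}.
\end{align}
Here (S1) holds with $\lambda=0$. Condition (S2) and the right half of (S3) hold because $G$ vanishes at $t=0,1$. If $\Pi$ is the projection onto the first two coordinates, then $\|\dot\eta\|=\|\Pi q\|$, and
\begin{align}
\A[x_p]-\A[x^*]=\tfrac\mu2\|q\|^2-\mu\big(1-e^{-\|\Pi q\|^2/2}\big)=\tfrac\mu2\|q-\Pi q\|^2+\mathcal O(\|q\|^4).
\end{align}
The middle expression is nonnegative, so $p^*$ is a minimizer. Its average over $\Sigma_R$ is $\frac\mu2\frac{d-2}{d+1}R^2+o(R^2)$. Take this average as $\epsilon$ and let $r=R\to0$. Then \eqref{eq:main} with $M=\mathcal O(R)$ would force $d-1\leq d-2$. Theorem 1 accounts for such Lagrangians through the term $Q$ in \eqref{eq:b}.

\appendix

\section{Boundary term calculation}
\label{sec:appendix}

Assume (S1) and (S2), and replace (S3) by the weaker condition $TQ(q)\geq[\langle G_{vv}\dot\eta,\eta\rangle]_0^T$. Since $B(q)\geq0$ on $\Sigma_R$, the point $p^*$ is a local minimum of $B$ on the sphere. Hence $B$ vanishes on $T_{p^*}\Sph$, and $B(q)=-\frac12B(p^*)\|q\|^2$. By \eqref{eq:parts},
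\begin{align}
T\big(\ell(p^*)\|q\|^2-Q(q)\big)\leq T\|\lambda\|_\infty\|q\|^2-2\Big[\big\langle G_v+\tfrac12G_{vv}\dot\eta,\eta\big\rangle\Big]_0^T.
\end{align}
By Taylor's theorem, $G_v+\frac12G_{vv}\dot\eta$ differs from $G_v(t,\dot x^*+\frac12\dot\eta)$ by at most $\frac18KV^2\|q\|^2$ in norm. Condition (S2) with $\gamma=\frac12$ then bounds the bracket below by $-\frac14KV^2\|q\|^3$. Therefore $b\leq\|\lambda\|_\infty+KV^2R/(2T)$, and
\begin{align}
M_0\leq\frac12\|\lambda\|_\infty+K\Big(\frac{V^3}{6}+\frac{V^2}{4T}\Big)R.
\end{align}
This again has the form of the constant in the original proof.

\end{document}
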